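# Recursive Functional Lifted Bayesian Networks: Every Projective Family Is a Stable Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional lifted Bayesian networks let the probability of a relation depend continuously on relative frequencies. Their asymptotic theory covers only acyclic dependencies, where the limits belong to a narrow, finitely parametrised class of projective families. Weitkämper asked how recursion can be incorporated and what asymptotic behaviour results. We give cyclic networks an equilibrium semantics and determine their possible limits completely: with auxiliary relations, they are exactly the projective families of distributions. Moreover, every projective family is the limit of a *stable* network. Such a network approaches its limit from every exchangeable initial distribution, in a number of resampling rounds that does not grow with the domain. For each signature, a single system of formulas without quantifiers or equality suffices, and only the aggregation functions vary. We also characterise stability, give a checkable sufficient condition with an explicit convergence rate, and show that stable networks converge uniformly in their parameters.

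## 1. Introduction

"The more mosquitoes carry the parasite, the more likely a person is to fall ill" and "The more of her contacts are ill, the more likely a person is to fall ill" both make a degree of belief depend on a relative frequency. In the first statement, one relation depends on another. In the second, a relation depends on itself.

Weitkämper (2024a) introduced functional lifted Bayesian networks (FLBN) for statements of the first kind. Under a non-degeneracy condition, he showed that they converge on growing domains to *quantifier-free lifted Bayesian networks*, in which an atom depends only on other atoms about the same individuals. He left the incorporation of recursion, and its asymptotic analysis, as an open problem.

In this contribution we show that recursion enlarges the class of limits as far as is possible. Any limit of exchangeable distributions is a projective family. We prove that every projective family occurs, exactly and as a global attractor.

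### 1.1 Recursion and Latent Variables

A quantifier-free lifted Bayesian network distinguishes only finitely many types of individuals. A general projective family requires a real-valued latent variable for each small set of individuals, another for the world as a whole, and an arbitrary measurable dependence on these variables (Jaeger & Schulte, 2020). Random linear orders and latent position models of social networks are typical examples.

An FLBN has finitely many Boolean relations and only continuous functions. A relative frequency can store a real number, though, and a cycle can keep working on it. This gives *approximations* to all projective families quite easily (Corollary 7). An exact and stable representation faces three obstacles.

1. The latent variables must stay fixed, yet acquire the right distribution from any starting point.
2. A merely measurable function of them must be produced by continuous rules.
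3. The global latent variable must keep moving, since otherwise there would be several equilibria. The output must nevertheless be correct at all times.

We overcome these obstacles by, respectively, a test of randomness that controls its own noise, a deconvolution, and a recurrent random walk on a tape.

### 1.2 Related Work

The convergence results of Jaeger (1998), Koponen (2020), Koponen and Weitkämper (2023, 2024) and Weitkämper (2024a, 2025) concern acyclic networks. Those of Adam-Day, Benedikt and Larrauri (2025) concern aggregation terms of fixed depth. Probabilistic logic programs allow recursion, but they are asymptotically equivalent to acyclic determinate programs (Weitkämper, 2021). Even an arbitrary deterministic layer over independent facts represents only a narrow class of projective families (Weitkämper, 2024b). Markov logic networks express cyclic dependence, and their asymptotics have been determined for particular classes (Koponen, 2025; Tousinejad & Koponen, 2026).

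Closest to our main result are the AHK models of Jaeger and Schulte (2020). They capture all projective families by taking real latent variables and measurable functions as primitives. We use this representation and show that both primitives can be generated by recursion over relative frequencies.

Our semantics adapts the ordered resampling semantics of dependency networks (Heckerman et al., 2000; Neville & Jensen, 2007). Passing from finite chains to the attractor of a limiting dynamics is a standard mean-field argument (Benaïm & Le Boudec, 2008). Processes on infinite exchangeable graphs were studied by Crane (2016) and Greven et al. (2023). Our main theorem is similar in spirit to the existence of uniquely ergodic models (Jewett, 1970; Krieger, 1972) and to the universality of finitely forcible graph limits (Cooper, Král' & Martins, 2018), although it uses neither.

The proof borrows box norms (see Gowers, 2007), the encoding of stacks by reals (Siegelmann & Sontag, 1995) and the circle homeomorphisms of Denjoy (1932). The deconvolution is a variant of Landweber's (1951) iteration, analysed in the manner of Frank and Wolfe (1956).

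## 2. Relative Frequencies and Projective Families

**Notation.** Signatures are finite, relational and single-sorted, and may contain symbols of arity 0. We identify truth values with 0 and 1. Write $[n]=\{1,\dots,n\}$ and $[\infty]=\mathbb N$. For $n\le\infty$, let $\mathcal E_n$ be the set of *exchangeable* distributions on structures with domain $[n]$. These are the distributions invariant under all permutations that move finitely many elements.

A *query* is a Boolean combination of ground atoms. If $\mu_j\in\mathcal E_{n_j}$ and $n_j\to\infty$, where $n_j=\infty$ is allowed, then $\mu_j\to\mu$ means that $\mu_j(A)\to\mu(A)$ for every query $A$. By diagonalisation and Kolmogorov's extension theorem, every such sequence has a subsequence with a limit in $\mathcal E_\infty$. In particular, $\mathcal E_\infty$ is a compact metrisable space.

A sequence of distributions $\mathbb P_n\in\mathcal E_n$ is a *projective family* if each is the marginal of the next (Jaeger & Schulte, 2018). We identify projective families with the elements of $\mathcal E_\infty$.

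For a bounded array $(W_{\vec b})$ indexed by $l$-tuples, $\operatorname{Av}^N W$ is its mean over $[N]^l$. We put
$$\operatorname{Av}W=\operatorname{Av}^\infty W=\limsup_{i\to\infty}\operatorname{Av}^{2^i}W .$$
On the domain $[n]$, the *relative frequency* $\|\chi(\vec a,\vec y)\|_{\vec y}$ is $\operatorname{Av}^n_{\vec b}\,\chi(\vec a,\vec b)$.

A *pattern* is an atomic formula $e(x_1,\dots,x_k)$ whose variables are exactly $x_1,\dots,x_k$, in order of first occurrence. Every ground atom equals $e(\vec a)$ for a unique pattern $e$ and a unique injective tuple $\vec a$. Given numbers $u_S\in[0,1]$ indexed by finite sets, write
$$\mathbf u(\vec a)=\big(u_{\{a_i\,:\,i\in I\}}\big)_{\emptyset\ne I\subseteq[k]}\ \in\ \mathbb I_k:=[0,1]^{2^k-1}.$$

**Fact 1** (Aldous–Hoover–Kallenberg; Kallenberg, 2005, Theorem 7.22). *For every $\mathbb P\in\mathcal E_\infty$ there are Borel functions $g_e:[0,1]\times\mathbb I_k\to\{0,1\}$, one for each pattern, with the following property. If the $u_S$ are independent and uniform, then the structure in which $e(\vec a)$ has truth value $g_e(u_\emptyset,\mathbf u(\vec a))$ has distribution $\mathbb P$.*

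## 3. Defining Recursive Functional Lifted Bayesian Networks

**Definition 1.** A *recursive FLBN* over $\sigma$ consists of:

1. a linear ordering of $\sigma$;
2. for each $R\in\sigma$, first-order $\sigma$-formulas $(\chi_{R,i}(\vec x,\vec y))_{i\le n_R}$, possibly with equality, where the length of $\vec x$ is the arity of $R$;
3. for each $R\in\sigma$, a continuous function $f_R:[0,1]^{n_R}\to[0,1]$.

Its dependency graph has an edge $Q\to R$ whenever $Q$ occurs in some $\chi_{R,i}$. Cycles and loops are allowed.

**Definition 2.** An *update* of $R$ redraws all atoms $R(\vec a)$ simultaneously and independently. Each is made true with probability
$$f_R\big((\|\chi_{R,i}(\vec a,\vec y)\|_{\vec y})_{i\le n_R}\big),$$
computed in the current structure. A *sweep* updates every symbol once, in the given order. On a finite domain $[n]$, a sweep induces a map $T_n:\mathcal E_n\to\mathcal E_n$. An *equilibrium* is a fixed point of $T_n$.

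We realise each draw by a fresh uniform variable, and make the atom true if that variable is below the required probability. Two runs are *coupled* if they use the same variables.

A symbol $R$ is *soft* if $f_R$ takes values in $(0,1)$. A network is *tame* if every symbol in the scope of a quantifier is soft. It is *open* if its formulas contain no quantifiers. Open networks may still aggregate over $\vec y$, unlike quantifier-free lifted Bayesian networks.

**Proposition 2.** *Equilibria exist on every finite domain. If every cycle contains a soft symbol, the equilibrium is unique. For an acyclic network in topological order, it is the usual FLBN distribution.*

*Proof.* The map $T_n$ is an affine self-map of a compact convex set, so it has a fixed point.

For uniqueness, couple two runs. With probability bounded below independently of their initial states, all soft atoms are drawn true in both runs for $|\sigma|+1$ successive sweeps. The other symbols form an acyclic graph, so by induction on their depth the runs then coincide. Hence any two runs almost surely merge.

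In the acyclic case, a single sweep samples the ground Bayesian network. ∎

## 4. Expressivity of Recursive Networks

**Example 1.** Let $\mathrm{Contact}(x,y)$ have probability $p_0$. Give $\mathrm{Infected}(x)$ the formula $\mathrm{Contact}(x,y)\wedge\mathrm{Infected}(y)$ and the function $f(p)=1-(1-\varepsilon)e^{-\beta p}$, where $\beta>0$ and $0<\varepsilon<1$. Here $\varepsilon$ is the risk of infection from outside the population. The equilibrium describes the endemic state.

**Example 2.** Let $\mathrm{Coin}(x)$ have probability $1/2$. Give $\mathrm{Before}(x,x')$ the identity function and the formula
$$(\neg\mathrm{Coin}(x)\wedge\mathrm{Coin}(x'))\ \vee\ \big((\mathrm{Coin}(x)\leftrightarrow\mathrm{Coin}(x'))\wedge\mathrm{Before}(x,x')\wedge\neg\mathrm{Before}(x',x)\big).$$
Two individuals are ordered according to the last sweep in which their coins differed, as in the inverse riffle shuffle (Bayer & Diaconis, 1992). In equilibrium, $\mathrm{Before}$ is therefore a uniformly random linear order.

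No quantifier-free lifted Bayesian network defines this family, even with auxiliary relations. In such a network, swapping 1 and 2 is an automorphism of the substructure on $\{1,2\}$ with positive probability.

## 5. Asymptotic Analysis of Recursive Networks

Convergence of equilibria is of limited use if it takes exponentially long to reach them. We therefore ask for more.

**Definition 3.** A recursive FLBN is *stable with limit* $\pi\in\mathcal E_\infty$ if for every query $A$ and every $\varepsilon>0$ there is an $N$ such that
$$|T_n^t\mu(A)-\pi(A)|<\varepsilon\qquad\text{for all finite } n,t\ge N\text{ and all }\mu\in\mathcal E_n .$$

The equilibria of a stable network converge to $\pi$. We can now state our main result.

**Theorem 3.** *Let $\sigma$ have arities at most $r$, where $r\ge1$, and let $\mathbb P$ be any projective family over $\sigma$. There is a stable recursive FLBN over a signature $\sigma'\supseteq\sigma$ whose limit has $\sigma$-reduct $\mathbb P$. Moreover:*

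1. *its formulas contain neither quantifiers nor equality, and its arities are at most $2r$;*
2. *it has exactly one equilibrium on each finite domain;*
3. *its signature, ordering and formulas depend only on $\sigma$.*

Since every limit of exchangeable distributions lies in $\mathcal E_\infty$, we obtain a complete classification.

**Corollary 4.** *The reducts of asymptotic limits of recursive FLBN are exactly the projective families. In particular, every exchangeable relational model that has an asymptotic limit, in any formalism, shares this limit with a reduct of a stable recursive FLBN.*

The proof rests on a characterisation of stability. For an open network, Definition 2 also applies to the domain $\mathbb N$ and defines a map $T_\infty:\mathcal E_\infty\to\mathcal E_\infty$. For a tame network, we define $T_\infty$ by first eliminating quantifiers as in Lemma 3 below. The *attractor* is
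$$\mathcal A=\bigcap_{t\ge0}T_\infty^t(\mathcal E_\infty).$$

**Theorem 5.** *For a tame network, $\mathcal A$ is exactly the set of limits of sequences $T_{n_j}^{t_j}\mu_j$ with finite $n_j,t_j\to\infty$ and $\mu_j\in\mathcal E_{n_j}$. Hence the network is stable with limit $\pi$ if and only if $\mathcal A=\{\pi\}$.*

### 5.1 Proof of Theorem 5

**Lemma 1.** *Let $N\le n\le\infty$ with $N$ finite, and let $F\subseteq[N]$. Let $(W_{\vec b})_{\vec b\in[n]^l}$ be a random array in $[-1,1]$ whose law is invariant under the finitary permutations that fix $F$ pointwise. Then*
$$\mathbb E(\operatorname{Av}^NW-\operatorname{Av}^nW)^2\le C/N,$$
*where $C$ depends only on $l$ and $|F|$. If $n=\infty$, the upper limit defining $\operatorname{Av}W$ is almost surely a limit.*

*Proof.* First let $n$ be finite. Take an independent uniform permutation $\rho$ fixing $F$ pointwise, and put $D_{\vec b}=W_{\rho\vec b}-\operatorname{Av}^nW$. The expectation in question is the mean of $\mathbb E[D_{\vec b}D_{\vec b'}]$ over $\vec b,\vec b'\in[N]^l$.

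All but a fraction $O(1/N)$ of these pairs have $2l$ distinct entries outside $F$. For such a pair, $(\rho\vec b,\rho\vec b')$ is within total variation distance $O(1/n)$ of the uniform distribution on $[n]^{2l}$. Conditioning on $W$ then gives $\mathbb E[D_{\vec b}D_{\vec b'}]=O(1/n)$, which proves the bound.

For $n=\infty$, the finite case shows that $\mathbb E|\operatorname{Av}^{2^{i+1}}W-\operatorname{Av}^{2^i}W|$ is summable in $i$. So the averages converge almost surely, and the bound passes to the limit. ∎

**Lemma 2.** *For an open network, $\mu_j\to\mu$ implies $T_{n_j}\mu_j\to T_\infty\mu$. This remains true if the $j$-th sweep uses functions $f_R^{(j)}$ that converge uniformly to $f_R$. In particular, $T_\infty$ is continuous.*

*Proof.* It suffices to consider one update. The probability of a query after the update is the expectation of a continuous function of finitely many atoms and relative frequencies. Using $f_R^{(j)}$ changes this function by a uniformly vanishing amount.

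Replace each relative frequency by its average over $[N]$. By Lemma 1 and uniform continuity, the resulting error tends to 0 as $N\to\infty$, uniformly in the domain size $n\ge N$ and in the exchangeable distribution. For fixed $N$, the new integrand depends on finitely many ground atoms. Its expectation under $\mu_j$ therefore converges to its expectation under $\mu$. ∎

**Lemma 3.** *The formulas of a tame network can be replaced by formulas without quantifiers so that the resulting sweep $T_n^\circ$ has the following property. For each fixed $s$, the total variation distance between $T_n^s\mu$ and $(T_n^\circ)^s\mu$ tends to 0 as $n\to\infty$, uniformly over $\mu$ in the image of $T_n$ or $T_n^\circ$. The convergence is also uniform in the functions, provided those of the symbols under quantifiers take values in a fixed interval $[\delta,1-\delta]$ with $\delta>0$.*

*Proof.* Consider the extension axioms for the symbols that occur under quantifiers. Each says that for every injective tuple of some length $l$, there is a further element $b$ for which the new atoms involving $b$ have prescribed truth values. These axioms admit quantifier elimination in the language with equality (Kolaitis & Vardi, 1992); symbols of arity 0 are handled by case distinction. By compactness, finitely many axioms make every $\chi_{R,i}$ equivalent to a formula without quantifiers. We use these formulas for $T_n^\circ$.

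Consider any moment after a complete sweep of either network. An atom of one of the symbols in question is certainly true if its last uniform variable was below $\delta$. It is certainly false if that variable was above $1-\delta$.

Fix an axiom that prescribes $c$ atoms, and fix a tuple. Different candidates $b$ involve disjoint sets of atoms. So each candidate is forced to be a witness with probability $\delta^c$, independently of the others. The axiom therefore fails with probability at most $n^l(1-\delta^c)^{n-l}$.

Coupled runs of the two networks agree as long as the finitely many axioms hold. A union bound over $s|\sigma|$ updates finishes the proof. ∎

**Proof of Theorem 5.** Suppose $T_{n_j}^{t_j}\mu_j\to\nu$, and fix $s$. Along a subsequence, $T_{n_j}^{t_j-s}\mu_j$ converges to some $\nu'$. Lemmas 2 and 3 give $\nu=T_\infty^s\nu'$. Hence $\nu\in\mathcal A$.

Conversely, let $\nu\in\mathcal A$ and write $\nu=T_\infty^{j+1}\nu_j$ for each $j$. By the same lemmas, $T_n^jT_n^\circ(\nu_j|_{[n]})\to\nu$ as $n\to\infty$. A diagonal choice of $n=n_j$ gives the required sequence.

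The statement about stability follows because every sequence of the form considered has a convergent subsequence. ∎

**Histories.** Every $\nu\in\mathcal A$ has a preimage in $\mathcal A$, since the sets $T_\infty^{-1}\{\nu\}\cap T_\infty^t(\mathcal E_\infty)$ are nested, compact and non-empty. By Kolmogorov's theorem, there is thus a run $(X_t)_{t\le0}$ on $\mathbb N$ with an infinite past, in which every $X_t$ is exchangeable and $X_0$ has law $\nu$. We call such a run a *history*. Sweep $t$ leads from $X_{t-1}$ to $X_t$, and the states of a history are jointly exchangeable.

To prove stability, it suffices to show that $X_0$ has the same law in every history.

### 5.2 Proof of Theorem 3

We first prepare the global latent variable and then define the network. Lemmas 5 and 6 determine its behaviour in an arbitrary history.

Two elementary observations are used repeatedly.

**(LLN)** Suppose that, given a $\sigma$-algebra $\mathcal F$, the entries $W_{\vec b}$ and $W_{\vec b'}$ of a bounded array are independent whenever $\vec b$ and $\vec b'$ are disjoint. Then almost surely $\operatorname{Av}^{2^i}(W-\mathbb E[W\mid\mathcal F])\to0$. Indeed, the second moment of this average is $O(2^{-i})$.

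**(Descent)** Suppose that a sequence in $[0,1]$ with an infinite past satisfies $a_i\le a_{i-1}-a_{i-1}^2/2$ for all $i$. Then it is identically zero. Indeed, if $a_i>0$, each of the infinitely many earlier steps would decrease it by at least $a_i^2/2$.

#### The global latent variable

Choose functions $g_e$ for $\mathbb P$ by Fact 1. For a pattern $e$ with $k$ variables, let $\Gamma_e$ be the set of $[0,1]$-valued elements of $L^2(\mathbb I_k)$, with the weak topology. For $k=0$, this is the interval $[0,1]$. The product $\Gamma=\prod_e\Gamma_e$ is compact, convex and metrisable. Let $\nu$ be the law of $(g_e(u_\emptyset,\cdot))_e$ on $\Gamma$.

**Lemma 4.** *There are a homeomorphism $\tau$ of the circle $\mathbb S$, a $\tau$-invariant probability measure $m$ and a continuous map $\gamma:\mathbb S\to\Gamma$ such that:*

1. *$\gamma$ maps $m$ to $\nu$;*
2. *if $(s_t)_{t\le0}$ satisfies $s_t=\tau^{\xi_t}(s_{t-1})$, where each $\xi_t$ is a fair sign independent of the past, then every $s_t$ has law $m$.*

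*Proof.* Let $\zeta$ be a continuous surjection from the Cantor set onto $\Gamma$. Lift $\nu$ to the Cantor set by the Borel map $g\mapsto\min\zeta^{-1}\{g\}$. Compose $\zeta$ with the right-continuous quantile function of this lift. The result is a map $\beta$ from $\mathbb T=\mathbb R/\mathbb Z$ to $\Gamma$ that sends Lebesgue measure to $\nu$. It is right-continuous, has left limits, and has countably many discontinuities.

Fix an irrational $\alpha$ and a non-empty countable set $\Delta=\Delta+\alpha$ containing these discontinuities. Following Denjoy, replace each $d\in\Delta$ by a closed interval, choosing the lengths to be summable. This gives a circle $\mathbb S$ and a continuous map $\kappa:\mathbb S\to\mathbb T$ that collapses the intervals. Rotation by $\alpha$ lifts to a homeomorphism $\tau$, affine on the inserted intervals, with $\kappa\circ\tau=\kappa+\alpha$.

Outside the intervals, put $\gamma=\beta\circ\kappa$. On the interval over $d$, interpolate affinely from $\beta(d-)$ to $\beta(d)$. As $d'$ approaches a point strictly from one side, both $\beta(d'-)$ and $\beta(d')$ approach the corresponding one-sided limit of $\beta$. Hence $\gamma$ is continuous.

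Since $\Delta$ is null, exactly one measure $m$ is mapped to Lebesgue measure by $\kappa$. It is $\tau$-invariant and satisfies (1). For (2), every integer $l\neq0$ satisfies
$$\big|\mathbb E\,e^{2\pi il\kappa(s_t)}\big|\le|\cos(2\pi l\alpha)|^j\qquad\text{for all }j\ge1 .$$
So $\kappa(s_t)$ is uniform, and $s_t$ has law $m$. ∎

On each cube $\mathbb I_k$ with $k\ge1$, let $K(v,w)=e^{-|v-w|^2}$, and also write $K$ for the associated integral operator. The Gaussian has a strictly positive Fourier transform, so $\langle K\phi,\phi\rangle>0$ for every non-zero $\phi\in L^2(\mathbb I_k)$. Put
$$H_e(c,v)=\int K(v,w)\,\gamma_e(c)(w)\,dw .$$
This is a continuous function from $\mathbb S\times\mathbb I_k$ to $[0,1]$. It is a blurred version of the target $\gamma_e(c)$, and the network will have to undo the blurring.

#### The network

Let $\operatorname{cl}(x)=\max(0,\min(1,x))$. We describe the network by a list of instructions, each of which defines one symbol. In an instruction, $v$ is a continuous $[0,1]$-valued function of atoms and relative frequencies, with free variables among $\vec x$. Case distinctions on atoms are made continuous by multilinear interpolation.

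- A *draw* $Q(\vec x)\sim v$ defines a symbol $Q$ with probability $v$.
- An *assignment* $z(\vec x)\leftarrow v$ defines a soft symbol $Z(\vec x,y)$ with probability $\frac14+\frac12v$. The *register* $z(\vec x)$ abbreviates $\operatorname{cl}(2\|Z(\vec x,y)\|_y-\frac12)$.

Registers may be used in any instruction. On the domain $\mathbb N$, (LLN) shows that a register almost surely holds exactly the value last assigned to it.

**(A) Equality.** Draw
$$B(x,y)\sim\tfrac12,\qquad \mathrm{Eq}(x,x')\sim\operatorname{cl}\big(1-2\|\neg(B(x,y)\leftrightarrow B(x',y))\|_y\big).$$
On $\mathbb N$, $\mathrm{Eq}$ is almost surely the equality relation. In parts (B) and (D), we use it to replace $v$ by 0 whenever the displayed arguments on the left of an instruction are not distinct. Such tuples do not affect any infinite average.

**(B) Latent variables.** For $j\ge1$, let $b_j$ be the $j$-th Bernoulli polynomial, scaled so that $|b_j|\le1$ on $[0,1]$. It has degree $j$ and satisfies the classical identities
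$$\int_0^1b_j=0,\qquad \tfrac12\Big(b_j\big(\tfrac u2\big)+b_j\big(\tfrac{u+1}2\big)\Big)=2^{-j}b_j(u).\tag{1}$$
For $k=1,\dots,r$ there is a $k$-ary register $u_k$. For a $k$-element set $S$, let $u_S$ be the mean of $u_k$ over the orderings of $S$. Draw
$$Q_k(\vec x^{\,0},\vec x^{\,1})\sim\frac12+\frac12\sum_{j\ge1}2^{-j}\prod_{\omega\in\{0,1\}^k}b_j\big(u_{\{x_1^{\omega_1},\dots,x_k^{\omega_k}\}}\big).$$
Write $\lambda_k=\operatorname{cl}(2\|Q_k(\vec y)\|_{\vec y}-1)$, and draw $M_k(\vec x)\sim\lambda_k$ and $D_k(\vec x)\sim\frac12$.

Let $S$ be the set of entries of $\vec x$. Let $M_S$ be the disjunction of $M_k$, and $D_S$ the parity of $D_k$, over the orderings of $S$. Assign
$$u_k(\vec x)\leftarrow\begin{cases}(u_S+D_S)/2&\text{if }M_S,\\ u_S&\text{otherwise.}\end{cases}$$

**(C) The walk.** Identify $\mathbb S$ with the circle inscribed in $[0,1]^2$. By Tietze's theorem, extend $\tau^{\pm1}$, the $H_e$, and the $\gamma_e$ with $k=0$ continuously to the square, keeping all coordinates of their values in $[0,1]$. There are two pairs $s$ and $c$ of nullary registers.

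Choose a continuous function $\psi:[0,1]^2\to[0,1]$ that is 0 on $\mathbb S$ and 1 on a small disc around the centre. Choose a continuous self-map $\mathrm{pr}$ of the square that is the radial projection to $\mathbb S$ outside this disc. Draw
$$\mathrm{Reset}\sim\psi(s),\qquad \mathrm{Fwd}\sim\tfrac12 .$$
Let $\hat s$ denote a chosen point of $\mathbb S$ if $\mathrm{Reset}$ holds, and $\mathrm{pr}(s)$ otherwise. Almost surely $\hat s\in\mathbb S$, and $\hat s=s$ whenever $s\in\mathbb S$. Assign, in this order,
$$c\leftarrow\begin{cases}\hat s&\text{if }\mathrm{Fwd},\\ \tau^{-1}(\hat s)&\text{otherwise,}\end{cases}\qquad\quad s\leftarrow\begin{cases}\tau(c)&\text{if }\mathrm{Fwd},\\ c&\text{otherwise.}\end{cases}$$

**(D) The tape.** For each pattern $e$ with $k\ge1$ variables, there are two $k$-ary registers $z_e^{\mathrm l}$ and $z_e^{\mathrm r}$. Let $(z^{\mathrm{src}},z^{\mathrm{dst}})$ denote $(z_e^{\mathrm r},z_e^{\mathrm l})$ if $\mathrm{Fwd}$ holds, and $(z_e^{\mathrm l},z_e^{\mathrm r})$ otherwise. Draw
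$$Y_e(\vec x)\sim\operatorname{cl}(3z^{\mathrm{src}}(\vec x)-1),\qquad J_e(\vec x,\vec y)\sim K(\mathbf u(\vec x),\mathbf u(\vec y))\,Y_e(\vec y).$$
Put $h=H_e(c,\mathbf u(\vec x))-\|J_e(\vec x,\vec y)\|_{\vec y}$, and let $h^+$ and $h^-$ be its positive and negative parts. Draw
$$Y_e'(\vec x)\sim Y_e(\vec x)+(1-Y_e(\vec x))\,h^+-Y_e(\vec x)\,h^- .$$
Finally, assign
$$z^{\mathrm{src}}(\vec x)\leftarrow\operatorname{cl}\big(3z^{\mathrm{src}}(\vec x)-2Y_e(\vec x)\big),\qquad z^{\mathrm{dst}}(\vec x)\leftarrow\big(z^{\mathrm{dst}}(\vec x)+2Y'_e(\vec x)\big)/3 .$$
This is one assignment to each of $z_e^{\mathrm l}$ and $z_e^{\mathrm r}$, with a case distinction on $\mathrm{Fwd}$.

The two registers act as stacks: $Y_e$ is *popped* from one, and $Y'_e$ is *pushed* onto the other. Whatever value in $[0,1]$ a register holds, a push followed by a pop returns the pushed bit and restores that value.

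**(E) Output.** For each $R\in\sigma$ of positive arity, use $\mathrm{Eq}$ to write the atom as $e(\vec a)$, and copy the truth value of $Y'_e(\vec a)$. For $R$ of arity 0, draw $R\sim\gamma_R(c)$.

This completes the network. Claims (1) and (3) of the theorem hold by inspection. A sweep reads the preceding state only through the registers $u_k$, $s$, $z_e^{\mathrm l}$ and $z_e^{\mathrm r}$. Every cycle therefore contains a soft symbol, and claim (2) follows from Proposition 2.

#### Analysis of a history

Fix a history. All statements below hold almost surely, and the infinite averages exist by Lemma 1.

After every sweep we have $s\in\mathbb S$. So $s_t=\tau^{\xi_t}(s_{t-1})$, where $\xi_t=1$ if $\mathrm{Fwd}$ holds in sweep $t$ and $\xi_t=-1$ otherwise. By Lemma 4, $s_t$ has law $m$. The point $c_t$ is chosen between $s_{t-1}$ and $\tau^{-1}(s_{t-1})$ by an independent coin, so it also has law $m$.

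**Lemma 5.** *The variables $u_S$ with $1\le|S|\le r$ do not change over time. They are independent and uniform, and jointly independent of $(s_t,c_t)$ for each $t$. Moreover, simultaneously for all continuous $\phi$ on $\mathbb I_k$ with $1\le k\le r$,*
$$\operatorname{Av}_{\vec a}\phi(\mathbf u(\vec a))=\int\phi .\tag{2}$$

*Proof.* For $w:[N]^k\to[-1,1]$, define
$$\Box^N(w)=\operatorname{Av}^N_{\vec x^{\,0},\vec x^{\,1}}\prod_{\omega\in\{0,1\}^k}w(x_1^{\omega_1},\dots,x_k^{\omega_k}).$$
Suppose that $w_1,\dots,w_k$ take values in $[-1,1]$ and that $w_i$ does not depend on the $i$-th coordinate. Then $k$ applications of the Cauchy–Schwarz inequality give the standard bound
$$\big|\operatorname{Av}^N(w\,w_1\cdots w_k)\big|^{2^k}\le\Box^N(w).\tag{3}$$
In particular, $\Box^N(w)\ge0$.

At the start of a sweep, let $w_{k,j}(\vec a)=b_j(u_{\{a_1,\dots,a_k\}})$ for injective $\vec a$, and let it be 0 otherwise. Put $\Box_{k,j}=\lim_i\Box^{2^i}(w_{k,j})$. By (LLN),
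$$\lambda_k=\sum_{j\ge1}2^{-j}\,\Box_{k,j}.$$

Condition on everything up to the draw of $Q_k$. The pairs $(M_S,D_S)$ are then independent, and $M_S$ holds with a common probability $q\ge\lambda_k$. By (1), the expected new value of $b_j(u_S)$ is its old value times $1-q+q2^{-j}$. When the entries of $\vec x^{\,0},\vec x^{\,1}$ are distinct, the $2^k$ sets in the product are distinct. So by (LLN), the sweep multiplies $\Box_{k,j}$ by
$$(1-q+q2^{-j})^{2^k}\le1-\lambda_k/2 .$$
The next value of $\lambda_k$ is thus at most $\lambda_k-\lambda_k^2/2$. By (Descent), $\lambda_k=0$ in every sweep. Hence the $u_S$ never change, and all $\Box_{k,j}$ vanish.

Now take distinct non-empty sets $S_1,\dots,S_p\subseteq[l]$ of size at most $r$, with $S_1$ of maximal size. Take $j_1,\dots,j_p\ge1$ and put
$$W_{\vec a}=\prod_{i\le p}w_{|S_i|,j_i}(\vec a|_{S_i})\qquad(\vec a\in\mathbb N^l).$$
Each $S_i$ with $i>1$ omits an element of $S_1$. Fixing the coordinates outside $S_1$ and applying (3) therefore gives $\operatorname{Av}W=0$. The functions $1,b_1,b_2,\dots$ span the polynomials, and each $b_j$ has integral 0. So (2) holds for polynomials, and by uniform approximation for all continuous functions.

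Finally, $s_t$ and $c_t$ are unchanged by finitary permutations of the domain. For every bounded measurable $\theta$, exchangeability gives
$$\mathbb E\big[\theta(s_t,c_t)\,W_{(1,\dots,l)}\big]=\mathbb E\big[\theta(s_t,c_t)\operatorname{Av}W\big]=0 .$$
Given $(s_t,c_t)$, the $u_S$ thus have all the mixed moments of independent uniform variables. These moments determine their law. ∎

Let $G_e(c,v)$ be the upper limit of the means of $\gamma_e(c)$ over the dyadic cubes shrinking to $v$. This is a Borel function of $(\gamma_e(c),v)$, and $G_e(c,\cdot)$ represents $\gamma_e(c)$.

**Lemma 6.** *In every sweep, $Y'_e(\vec a)=G_e(c,\mathbf u(\vec a))$ for all injective $\vec a$.*

*Proof.* We first analyse one sweep. The averages $\operatorname{Av}_{\vec a}Y_e(\vec a)\phi(\mathbf u(\vec a))$ exist for a countable dense set of continuous functions $\phi$, and hence for all of them simultaneously. By (2), they define a positive functional dominated by the Lebesgue integral. They therefore equal $\int y\phi$ for some $y\in\Gamma_e$. Define $y'$ from $Y'_e$ in the same way.

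Put $g=\gamma_e(c)$ and $\eta=K(g-y)$. The function $\eta$ is continuous. Applying (LLN) to $J_e$ shows that $h=\eta(\mathbf u(\vec a))$ at the tuple $\vec a$. Applying it to $Y'_e$ then shows that
$$y'=y+\delta,\qquad\text{where }\delta=(1-y)\eta^+-y\eta^- .$$

Consider the error $V(y)=\langle K(g-y),g-y\rangle\in[0,1]$. We have three estimates.

- Since $\eta\delta\ge0$ and $|\delta|\le|\eta|$, we have $\langle\eta,\delta\rangle\ge\|\delta\|_2^2\ge\|\delta\|_1^2$.
- Since $0\le K(v,w)\le1$, we have $\langle K\delta,\delta\rangle\le\|\delta\|_1^2$.
- Since $0\le g\le1$, we have $|\delta|\ge\eta\,(g-y)$ pointwise, and so $\|\delta\|_1\ge V(y)$.

Together they give
$$V(y')=V(y)-2\langle\eta,\delta\rangle+\langle K\delta,\delta\rangle\le V(y)-V(y)^2.\tag{4}$$

Next we link different sweeps. Define positions $p_t\in\mathbb Z$ by $p_0=0$ and $p_t-p_{t-1}=\xi_t$. We say that sweep $t$ *crosses cell* $i=\min(p_{t-1},p_t)$. In that sweep, $c_t=\tau^i(s_0)$. All crossings of one cell therefore have the same target $g$.

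Between two successive crossings of a cell, the walk stays on one side of it and returns to where it started. The stack that received $Y'_e$ at the first crossing undergoes a well-bracketed sequence of pushes and pops, which leaves it unchanged. The second crossing pops from this stack. So its array $Y_e$ equals the array $Y'_e$ of the first crossing.

Read backwards in time, $(p_t)$ is a simple random walk. Every cell has therefore been crossed infinitely often. Applying (4) and (Descent) to the crossings of each cell shows that $V(y')=0$ in every sweep. By strict positivity of $K$, we obtain $y'=\gamma_e(c)$.

For continuous $\theta$ and $\phi$, exchangeability now yields
$$\mathbb E\big[\theta(c)\,\phi(\mathbf u(\vec a))\,Y'_e(\vec a)\big]=\mathbb E\Big[\theta(c)\int\phi(v)\,G_e(c,v)\,dv\Big].$$
By Lemma 5, $\mathbf u(\vec a)$ is uniform and independent of $c$. Hence
$$\mathbb E[Y'_e(\vec a)\mid c,\mathbf u(\vec a)]=G_e(c,\mathbf u(\vec a)).$$
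Since $\gamma(c)$ has law $\nu$, the right-hand side is almost surely 0 or 1. It must therefore equal $Y'_e(\vec a)$. ∎

**Proof of Theorem 3.** By Lemma 6 and part (E), the atom $e(\vec a)$ has truth value $G_e(c_0,\mathbf u(\vec a))$ in $X_0$. This includes the patterns with $k=0$. Here $\gamma(c_0)$ has law $\nu$, and the $u_S$ are independent, uniform and independent of $c_0$. By Fact 1, the $\sigma$-reduct of $X_0$ has law $\mathbb P$.

It remains to show that the law of the whole of $X_0$ is determined. At time $t$, the last crossing of cell $p_t$ was a backward step, and $z_e^{\mathrm r}$ has the value it had just after that step. By Lemma 6, this value is
$$\big(2G_e(s_t,\mathbf u(\vec a))+z\big)/3,$$
where $z$ is the value of $z_e^{\mathrm r}(\vec a)$ at an earlier time with position $p_t+1$. Iterating this, and arguing symmetrically for the other stack, gives
$$z_e^{\mathrm r}(\vec a)=\sum_{i\ge0}\frac{2\,G_e(\tau^i(s_t),\mathbf u(\vec a))}{3^{i+1}},\qquad z_e^{\mathrm l}(\vec a)=\sum_{i\ge0}\frac{2\,G_e(\tau^{-i-1}(s_t),\mathbf u(\vec a))}{3^{i+1}} .$$
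Furthermore, $u_k(\vec a)=u_{\{a_1,\dots,a_k\}}$, and all registers vanish on non-injective tuples.

By Lemma 5, the joint law of the registers $u_k$, $s$, $z_e^{\mathrm l}$ and $z_e^{\mathrm r}$ at time $-1$ is therefore the same in every history. The last sweep reads nothing else from $X_{-1}$. So the attractor is a single point, and the network is stable by Theorem 5. ∎

### 5.3 Examples

We apply Theorem 5 to the epidemic model and then give two networks whose equilibria diverge.

**Example 3.** In Example 1, (LLN) shows that a sweep on $\mathbb N$ changes the proportion $q$ of infected individuals to $f(p_0q)$. This map is non-decreasing, concave and positive at 0. It thus has a unique fixed point $q^*$, to which the iterates of both 0 and 1 converge. In every history, the proportion is constantly $q^*$. The network is therefore stable at every transmission strength $\beta$. In the limit, individuals are infected independently with probability $q^*$.

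**Example 4.** Open networks need not converge. Let $\mathrm{Coin}(x)$ be fair, and put $d=\big|\,\|\mathrm{Coin}(y)\|_y-\frac12\big|$. Let a proposition $Q$ switch from false to true with probability $d\sin^2\log\log(1/d)$, and back with probability $d\cos^2\log\log(1/d)$. Both probabilities are 0 at $d=0$. In equilibrium, $Q$ has probability
$$\frac{\mathbb E[d\sin^2\log\log(1/d)]}{\mathbb E[d]}=\sin^2\log\log\sqrt n+o(1).$$
The estimate holds because $\sqrt n\,d$ is bounded in $L^2$ and converges in law to an almost surely positive variable. This probability has no limit.

**Example 5.** The acyclic convergence theorem assumes only that there is no equality and that $f_R^{-1}\{0,1\}\subseteq\{0,1\}^{n_R}$. These assumptions cannot replace tameness.

Add a fair binary relation to the stable network of Example 2. Some first-order sentence about a random binary relation on a linear order has no limit probability (Compton, Henson & Shelah, 1987). Equality is definable from the order. Adding a proposition that copies the truth value of this sentence gives a network that meets both assumptions, yet its equilibria diverge.

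### 5.4 Convergence Rates and Logistic Networks

The following condition, in the style of Dobrushin (1968), can be read off a network. Suppose that
$$|f_R(\vec p)-f_R(\vec q)|\le\sum_i\ell_{R,i}\,|p_i-q_i| .$$
Let $a_{R,i,Q}$ be the number of $Q$-atoms in $\chi_{R,i}$, and define a matrix by $\Lambda_{RQ}=\sum_i\ell_{R,i}\,a_{R,i,Q}$.

**Theorem 6.** *An open network for which $\Lambda$ has spectral radius below 1 is stable. If $\pi$ is its limit, there are constants $C$ and $\rho<1$ such that*
$$|T_n^t\mu(A)-\pi(A)|\le C\,|A|\,(\rho^t+n^{-1/2})$$
*for all $n$, $t$, $\mu\in\mathcal E_n$ and all queries $A$ over $[n]$. Here $|A|$ is the number of atoms in $A$.*

*Proof.* Let $\pi$ be a limit point of equilibria. By Lemma 2, $T_\infty\pi=\pi$. Choose $\rho<1$ above the spectral radius and put $v=\sum_{i\ge0}\rho^{-i}\Lambda^i\mathbf 1$. Then $v\ge\mathbf 1$ and $\Lambda v\le\rho v$.

Couple a run on $[n]$ started from $\mu$ with a run on $\mathbb N$ started from $\pi$. For each atom $R(\vec a)$ over $[n]$, divide the probability that the runs disagree on it by $v_R$. Let $d\le1$ be the largest of these quotients.

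By Lemma 1, each frequency in the infinite run differs from its average over $[n]$ by $O(n^{-1/2})$ in expectation. After an update of $R$, the runs therefore disagree on $R(\vec a)$ with probability at most $\rho v_Rd+C_0n^{-1/2}$, for a constant $C_0$. Hence $\big(d-C_0n^{-1/2}/(1-\rho)\big)^+$ never increases, and it shrinks by a factor $\rho$ in each sweep. A union bound over the atoms of $A$ finishes the proof. ∎

Call a network *logistic* if every $f_R$ has the form $\operatorname{sig}(\vec w\cdot\vec p+w_0)$, where $\operatorname{sig}(x)=1/(1+e^{-x})$. These networks are the recursive version of domain-size aware relational logistic regression (Weitkämper, 2025). Each is specified by finitely many weights.

**Corollary 7.** *The reducts of limits of open logistic networks satisfying the hypothesis of Theorem 6 are dense among all projective families.*

*Proof.* For $0\le k\le r$, take a fair $k$-ary relation $D_k$ and define its parity $D_S$ as in part (B). Give $Z_k(\vec x,y)$ the probability
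$$\operatorname{sig}\big(\|Z_k(\vec x,y')\|_{y'}+2D_S\big).$$
The maps $p\mapsto\operatorname{sig}(p)$ and $p\mapsto\operatorname{sig}(p+2)$ are injective contractions of $[0,1]$ with disjoint images. In a history, the frequency $p_S=\|Z_k(\vec a,y)\|_y$ at any ordering $\vec a$ of $S$ is therefore an injective function of the past values of $D_S$. So the $p_S$ are independent with a common atomless law. Applying its distribution function makes them uniform.

Each $g_e$ from Fact 1 thus becomes a Borel $\{0,1\}$-valued function of finitely many $p_S$. It can be approximated in $L^1$ by the sigmoid of a continuous function. Every continuous function on a cube is a uniform limit of linear combinations of sigmoids of affine functions (Cybenko, 1989).

Represent each inner sigmoid by a new symbol with a dummy argument, and read off its value as a relative frequency. For the symbols of $\sigma$, conjoin the corresponding atom with the equalities and inequalities that select the pattern $e$. The resulting limit can be coupled with the target so that each atom differs with arbitrarily small probability.

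The only cycles are the loops at the $Z_k$, so we can take $\Lambda$ to have spectral radius $1/4$. ∎

### 5.5 Uniform Convergence and Transfer Learning

Let $\Theta$ be a compact metric space. Let $(\mathfrak G_\theta)_{\theta\in\Theta}$ be tame networks with the same formulas and ordering, whose functions are jointly continuous in their arguments and in $\theta$.

**Theorem 8.** *If every $\mathfrak G_\theta$ is stable with limit $\pi_\theta$, then $\theta\mapsto\pi_\theta$ is continuous. Moreover, the number $N$ in Definition 3 can be chosen independently of $\theta$.*

*Proof.* Let $\theta_j\to\theta$ and $n_j,t_j\to\infty$. Lemmas 2 and 3 allow the functions to vary. The first part of the proof of Theorem 5 therefore gives
$$T_{\theta_j,n_j}^{t_j}\mu_j\to\pi_\theta\qquad\text{for all choices of }\mu_j\in\mathcal E_{n_j}.\tag{5}$$
Choose $n_j$ and $t_j$ so large that the left-hand side is within $1/j$ of $\pi_{\theta_j}$ on the first $j$ queries of a fixed enumeration. Then (5) proves continuity. If uniformity failed, compactness would give a sequence of counterexamples with convergent parameters. This would contradict (5) and continuity. ∎

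Learning from sampled subpopulations thus remains possible in the presence of recursion. Let $\mathbb P_\theta$ be the reduct of $\pi_\theta$ to the observed relations. It is *dissociated* if queries about disjoint sets of individuals are independent.

**Corollary 9.** *In the setting of Theorem 8, suppose that the $\mathbb P_\theta$ are dissociated and pairwise distinct. Then $\theta$ can be estimated from the substructure on $N$ randomly chosen individuals of one equilibrium world of size $n\ge N$. The estimator is consistent as $N\to\infty$, uniformly in $n$ and $\theta$.*

*Proof.* Enumerate the queries as $A_1,A_2,\dots$. Let $\hat P(A)$ be the fraction of injective substitutions of sampled individuals into $A$ that make it true, or 0 if there are no such substitutions.

By exchangeability, dissociation and Theorem 8, the first two moments of $\hat P(A)$ tend uniformly to $\mathbb P_\theta(A)$ and $\mathbb P_\theta(A)^2$. So $\hat P(A)\to\mathbb P_\theta(A)$ in probability, uniformly. The map $\theta\mapsto\mathbb P_\theta$ has a uniformly continuous inverse. Any minimiser of $\sum_i2^{-i}|\hat P(A_i)-\mathbb P_{\theta'}(A_i)|$ over $\theta'\in\Theta$ is therefore uniformly consistent. ∎

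## 6. Further Work

Theorem 3 gives no rate of convergence, and its aggregation functions are not obtained effectively from the target. It would be useful to know which projective families are exact limits of networks with the rate of Theorem 6. We also do not know whether the arity bound $2r$ can be lowered.

Our results concern the equilibrium semantics. A least fixed point semantics, as used in probabilistic logic programming, would keep the random facts fixed during the recursion. It calls for a separate analysis.

## 7. Conclusion

Repeated resampling extends functional lifted Bayesian networks to cyclic dependencies without changing the meaning of acyclic ones. For tame networks, the behaviour on large domains after many sweeps is described by the attractor of one continuous map. When this attractor is a point, the network converges, and compact parametric families of such networks converge uniformly. Every projective family of distributions is the reduct of such a limit. Finitely many relations with continuous, recursive dependencies on relative frequencies therefore reach every limit that an exchangeable relational model can have.
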